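\documentclass[a4paper]{article}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\title{On learning polyhedra by convex sets in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\def\BlackBox{\hspace*{\fill}\vrule width 4pt height 4pt depth 0pt}
\newcommand{\inprod}[2]{\langle #1,#2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{{\bf 1}}
\newcommand{\e}{{\bf e}}

\begin{document}

\maketitle

\begin{abstract}
We consider PAC learning of an intersection of $t$ halfspaces with margin $\gamma$ in a Hilbert space when the classifier must be convex, like the target. The known algorithms with this property return polyhedra and take time exponential in a power of $1/\gamma,$ already for $t=2.$ We show that this cost is due to the use of polyhedra, and that convexity can be had much more cheaply. We give a deterministic algorithm which returns a spectrahedron, i.e., the solution set of one linear matrix inequality, in time polynomial in $1/\varepsilon,$ $\log(1/\delta),$ and
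$\min\{(1/\gamma)^{t\log t\log(1/\gamma)},\ t^{1/\sqrt{\gamma}}\}.$
This is quasi-polynomial for every fixed $t.$ In contrast, under the randomized exponential time hypothesis there is $c>0$ such that two halfspaces cannot be learned in time $2^{\gamma^{-c}}\poly(1/\varepsilon)$ by a polyhedron, however many facets it may have.
\end{abstract}

\section{Introduction}

Suppose that the positive instances of a classification problem lie in a polyhedron defined by $t$ halfspaces, and that each negative instance is at distance at least $\gamma$ from one of these halfspaces. Finding such a polyhedron is NP-hard even for $t=2$ \cite{Meg,BR}, so a learner has to be allowed a larger family of classifiers. It is natural to ask that they remain convex. A convex classifier with a tractable description can be used in the same way as the target, e.g., as the feasible region of an optimization problem.

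The literature offers two kinds of algorithms. Those of the first kind return a polyhedron, possibly with many facets. They include the algorithm of Chubanov \cite{Chu}, which works in any Hilbert space and is our starting point. When the dimension is unrestricted, all of them take time exponential in a power of $1/\gamma.$ Those of the second kind are quasi-polynomial for fixed $t,$ but they return the sign of a polynomial and give up convexity.

This leaves two questions. Can the polyhedral algorithms be made as fast as the others? If not, is convexity the obstacle? We answer both in the negative.

{\bf Our results and related work.} The bounds are compared below, for fixed error $\varepsilon$ and confidence parameter $\delta$ unless these are shown.
\begin{itemize}
\item Previous algorithms returning a polyhedron:
\begin{itemize}
\item Gottlieb et al.\ \cite{GKKN}, improving on \cite{AV}: $(t/\gamma)^{O(\gamma^{-2}\log(1/\gamma))}.$
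\item Chubanov \cite{Chu}: $m\cdot(t/\gamma)^{O(\gamma^{-2})}$ to separate $m$ instances.
\item Patel and Vempala \cite{PV}, in dimension $d$: $2^{O(\sqrt{d\log(1/\gamma)\log t})}\poly(t/\gamma).$
\end{itemize}
\item Previous algorithms returning a classifier that need not be convex:
\begin{itemize}
\item Klivans and Servedio \cite{KS}: the smaller of $(t/\gamma)^{O(t\log t\log(1/\gamma))}$ and $((\log t)/\gamma)^{O(\gamma^{-1/2}\log t)}.$
\item Goel and Klivans \cite{GK}: $t^{O(1/\gamma)}.$
\end{itemize}
\item This paper:
\begin{itemize}
\item A spectrahedron can be learned in time $\poly(M,1/\varepsilon,\log(1/\delta)),$ where
\begin{equation}\label{M}
M=M(t,\gamma)=\min\left\{(1/\gamma)^{O(t\log t\log(1/\gamma))},\ t^{O(1/\sqrt{\gamma})}\right\}
\end{equation}
(Theorem \ref{main} and Corollary \ref{pac}).
\item For $t=2,$ a polyhedron cannot be learned in time $2^{\gamma^{-c}}\poly(1/\varepsilon),$ under the randomized exponential time hypothesis (Theorem \ref{hard}).
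\end{itemize}
\end{itemize}
Thus both bounds of \cite{KS} are attained with a convex classifier. For two halfspaces, the dependence on the margin is $2^{O(\log^2(1/\gamma))}$ with spectrahedra and $2^{\gamma^{-\Theta(1)}}$ with polyhedra. Our algorithm accesses the instances only through inner products. It does not need to know $t$ or $\gamma,$ and it does not need the compactness assumption or the discretization used in \cite{Chu}.

The algorithm rests on the following observation. Let $z_1(x),\ldots,z_t(x)$ be the affine functions defining the target. There is a polynomial of the special form $\sum_{i,j} z_i(x)B_{ij}(x)^2,$ with moderate coefficients, which is negative on all negative instances. If the instance $x$ inside the squares is replaced by a free vector of a feature space, we get a quadratic form that depends {\em affinely} on $x$ and is positive semidefinite on the whole target. A form with these properties can be learned by a perceptron.

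Several ingredients are classical. The polynomials are variants of the Chebyshev and Newman \cite{New} constructions used in \cite{BRS,KS}. The kernel is that of \cite{SSS}, and the mistake bound follows Novikoff's argument \cite{Nov}. Matrices of the form ``linear function times a square'' have been used to approximate known convex sets \cite{BV,Las}, and spectrahedral models have been fitted to regression data in \cite{OC}.

On the side of lower bounds, it is NP-hard to learn two halfspaces by an intersection of a constant number of halfspaces \cite{ABFKP}, or by any function of a constant number of them \cite{KhS}. The bounds with a margin in \cite{GKKN} come from graph coloring. There the negative instances are coordinate vectors, so as many facets as there are dimensions always suffice. Our instances have exponentially many negatives, and in the unsatisfiable case each facet removes an exponentially small part of them. We use the PCP of \cite{MR}. Encoding a proof system by a polytope goes back to \cite{FL,BeR}, and our tensor products of inequalities are in the spirit of \cite{SA}.

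We do not decide whether two halfspaces with a margin can be learned in polynomial time by unrestricted classifiers; see \cite{DMRT} for this problem.

\section{Preliminaries}

We write $[t]=\{1,\ldots,t\}$ and assume $t\ge2$ and $0<\gamma\le1/2.$ The symbol $\log$ denotes the binary logarithm. The notation $A\succeq0$ means that a symmetric matrix or operator $A$ is positive semidefinite.

{\bf Instance space and margins.} The instance space $\mathcal{X}$ lies in the unit ball of a real Hilbert space $\mathcal{H}.$ Labels $y(x)\in\{-1,1\}$ divide it into $\mathcal{X}^-$ and $\mathcal{X}^+.$ A $t$-polyhedron is an intersection of halfspaces $H_i=\{x:\inprod{h_i}{x}+d_i\ge0\},$ $\|h_i\|=1,$ $i\in[t].$ It {\em $\gamma$-separates} $\mathcal{X}$ if it contains $\mathcal{X}^+$ and each negative instance is at distance at least $\gamma$ from some $H_i.$ It does so {\em strongly} if, in addition, each instance is at distance at least $\gamma$ from each of the $t$ boundary hyperplanes. Our algorithm needs only the weaker property, and our lower bound holds under the stronger one.

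{\bf Homogeneous form.} We may assume $|d_i|\le1$ if we allow $\|h_i\|\le1.$ Indeed, $d_i>1$ can be lowered to $1.$ If $d_i<-1,$ there are no positive instances and $(h_i,d_i)$ can be replaced by $({\bf 0},-1).$ In $\hat{\mathcal{H}}=\mathcal{H}\times\R,$ put
\[
\hat x=(x,1)/\sqrt2,\qquad w_i=(h_i,d_i)/\sqrt2,\qquad z_i(x)=\inprod{w_i}{\hat x},\qquad \eta=\gamma/2 .
\]
Then $\|\hat x\|\le1$ and $\|w_i\|\le1.$ We have $\min_i z_i(x)\ge0$ on $\mathcal{X}^+$ and $\min_i z_i(x)\le-\eta$ on $\mathcal{X}^-.$

{\bf Spectrahedra.} A spectrahedron of size $s$ is a set $\{x\in\mathcal{H}:A(x)\succeq0\},$ where $A$ is a continuous affine map into the symmetric $s\times s$ matrices. It is closed and convex. Polyhedra correspond to diagonal matrices.

{\bf Machine-learning framework.} A PAC learner receives independent labeled instances from an arbitrary distribution on $\mathcal{X}.$ With probability at least $1-\delta,$ it must return a set which misclassifies a part of the distribution of mass at most $\varepsilon.$ The set assigns label $1$ to its own elements.

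{\bf Model of computation.} As in \cite{Chu}, we count inner products, arithmetic operations, and comparisons. The lower bound concerns Turing machines. The appendix shows that for rational instances our algorithm runs on a Turing machine with polynomial overhead, so the two results are comparable.

\section{Spectrahedral separation in Hilbert spaces}

Let $\mathcal{F}=\bigoplus_{k\ge0}\hat{\mathcal{H}}^{\otimes k}$ and $\varphi(x)=\bigoplus_{k\ge0}2^{-k}\hat x^{\otimes k}.$ For instances $x$ and $x',$
\begin{equation}\label{kernel}
\inprod{\varphi(x)}{\varphi(x')}=\frac{1}{1-\inprod{\hat x}{\hat x'}/4}=\frac{8}{7-\inprod{x}{x'}} .
\end{equation}
In particular, $1\le\|\varphi(x)\|^2\le4/3.$

A {\em state} of our algorithm is a finite list of triples $(x_j,y_j,v_j),$ where $x_j$ is an instance, $y_j$ is its label, and $v_j\in\mathcal{F}$ is nonzero. Let $\Pi_j$ be the orthogonal projection onto the line spanned by $v_j.$ The state defines a tensor $T,$ an operator $T[x]$ on $\mathcal{F}$ for each $x\in\mathcal{H},$ and a classifier $K_T$:
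\[
T=\sum_j y_j\,\frac{\hat x_j\otimes v_j\otimes v_j}{\|v_j\|^2},\qquad
T[x]=\sum_j y_j\inprod{\hat x_j}{\hat x}\,\Pi_j,
\]
\[
K_T=\{x\in\mathcal{H}: \mathrm{Id}+T[x]\succeq0\}.
\]
Note that $\inprod{v}{T[x]v}=\inprod{T}{\hat x\otimes v\otimes v}.$ Let $V$ be the span of those $v_j$ with $y_j=-1.$

\begin{algorithm}[tb]
\caption{\bf Spectrahedral-separation algorithm}
\label{alg}
\begin{algorithmic}
\STATE{{\bf Input:} A sequence of labeled instances.}
\STATE{{\bf Output:} A spectrahedron $K_T$ after each instance.}
\STATE{Start with the empty state, for which $K_T=\mathcal{H}.$}
\FOR{each instance $x$ of the sequence}
\IF{$y(x)=-1$ and $x\in K_T$}
\STATE{(Negative update) Append $(x,-1,\varphi(x)).$}
\ELSIF{$y(x)=1$ and $x\notin K_T$}
\STATE{Find a nonzero $v\in V$ with $\inprod{v}{T[x]v}\le-\frac34\|v\|^2.$}
\STATE{(Positive update) Append $(x,1,v).$}
\ENDIF
\ENDFOR
\end{algorithmic}
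\end{algorithm}

Algorithm \ref{alg} changes its state only when it misclassifies an instance. Its analysis uses the following object, which the algorithm never computes.

\begin{definition}\label{witness}
A witness is a tensor $T^*\in\hat{\mathcal{H}}\otimes\mathcal{F}\otimes\mathcal{F}$ such that
\begin{align*}
\inprod{T^*}{\hat x\otimes v\otimes v}&\ge0 &&\mbox{for all } x\in\mathcal{X}^+ \mbox{ and all } v\in\mathcal{F},\\
\inprod{T^*}{\hat x\otimes\varphi(x)\otimes\varphi(x)}&\le-1 &&\mbox{for all } x\in\mathcal{X}^-.
\end{align*}
\end{definition}

\begin{lemma}\label{perceptron}
Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[(a)] After $m$ updates, $s$ of them negative, $K_T$ is a spectrahedron of size $s.$ The next instance can be processed in $O(m^3+1)$ elementary operations.
\item[(b)] If there is a witness of norm at most $\Lambda,$ then the total number of updates is at most $38\Lambda^2.$
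\end{itemize}
\end{lemma}
{\bf Proof.} (a) All $v_j$ belong to $V.$ Hence $T[x]$ maps $V$ into itself and vanishes on $V^\perp,$ and it suffices to test the condition $\mathrm{Id}+T[x]\succeq0$ on $V.$

Let $\varphi_1,\ldots,\varphi_s$ be the vectors appended at the negative updates. Their Gram matrix $\Gamma$ is given by (\ref{kernel}). We store $v_j=\sum_l\alpha_{jl}\varphi_l$ as the vector $\alpha_j\in\R^s,$ padded with zeros when $s$ grows. For $v=\sum_l\alpha_l\varphi_l$ we have $\|v\|^2+\inprod{v}{T[x]v}=\alpha^\top A(x)\alpha,$ where
\[
A(x)=\Gamma+\sum_{j=1}^m y_j\,\frac{\inprod{x_j}{x}+1}{2}\cdot\frac{(\Gamma\alpha_j)(\Gamma\alpha_j)^\top}{\alpha_j^\top\Gamma\alpha_j}.
\]
Thus $K_T=\{x:A(x)\succeq0\},$ and $A$ is affine. The matrix $A(x)$ can be formed in $O(m^3)$ operations. Within the same bound, symmetric Gaussian elimination either shows that $A(x)\succeq0$ or finds $\alpha$ with $\alpha^\top A(x)\alpha<0.$ In the second case the corresponding $v$ is nonzero and $\inprod{v}{T[x]v}<-\|v\|^2,$ so it can be used for a positive update.

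(b) An update adds $y(x)Z$ to $T,$ where $Z=\hat x\otimes v\otimes v/\|v\|^2$ and $\|Z\|\le1.$

At a negative update, $x\in K_T$ gives $\inprod{T}{Z}\ge-1.$ So $\|T\|^2$ grows by at most $3.$ At the same time, $\inprod{T^*}{T}$ grows by at least $\|\varphi(x)\|^{-2}\ge3/4.$

At a positive update, $\inprod{T}{Z}\le-3/4.$ So $\|T\|^2$ decreases by at least $1/2,$ and $\inprod{T^*}{T}$ does not decrease.

After $m_-$ negative and $m_+$ positive updates, therefore,
\[
0\le\|T\|^2\le3m_--m_+/2,\qquad \tfrac34m_-\le\inprod{T^*}{T}\le\Lambda\sqrt{3m_-}.
\]
It follows that $m_+\le6m_-$ and $m_-\le16\Lambda^2/3.$ \BlackBox

\section{Witnesses for polyhedra}

We now reduce the construction of a witness to a question about polynomials in $t$ variables. For a polynomial $B,$ let $|B|$ be the sum of the absolute values of its coefficients, where a coefficient of total degree $k$ is multiplied by $2^k.$ Then $|BB'|\le|B||B'|.$ The {\em weight} of an expression $\sum_jB_j^2$ is $\sum_j|B_j|^2.$ A product of two such expressions expands into another one, whose weight is at most the product of their weights.

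\begin{definition}
A certificate is a polynomial
\[
\Phi(z)=\sum_{i=1}^t z_i\sum_j B_{ij}(z)^2
\]
such that $\Phi(z)\le-1$ for all $z\in[-1,1]^t$ with $\min_iz_i\le-\eta.$ Its weight is $\sum_{i,j}|B_{ij}|^2.$
\end{definition}

\begin{lemma}\label{polarization}
If a $t$-polyhedron $\gamma$-separates $\mathcal{X}$ and there is a certificate of weight $\Lambda,$ then there is a witness of norm at most $\Lambda.$
\end{lemma}
{\bf Proof.} For every monomial,
\[
z_{i_1}(x)\cdots z_{i_k}(x)=\inprod{2^kw_{i_1}\otimes\cdots\otimes w_{i_k}}{\varphi(x)}.
\]
Hence $B_{ij}(z(x))=\inprod{b_{ij}}{\varphi(x)}$ for some $b_{ij}\in\mathcal{F}$ with $\|b_{ij}\|\le|B_{ij}|.$ Put $T^*=\sum_{i,j}w_i\otimes b_{ij}\otimes b_{ij}.$ Then $\|T^*\|\le\Lambda$ and
\[
\inprod{T^*}{\hat x\otimes v\otimes v}=\sum_{i,j}z_i(x)\inprod{b_{ij}}{v}^2 .
\]
For a positive instance this is nonnegative for every $v.$ For a negative instance and $v=\varphi(x),$ it equals $\Phi(z(x))\le-1.$ \BlackBox

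An arbitrary polynomial separating the two classes would not serve here. The next lemma shows that the required form can be reached within the known bounds.

\begin{lemma}\label{certificates}
There are certificates of weight
\begin{itemize}
\item[(a)] $t^{O(1/\sqrt{\gamma})},$
\item[(b)] $2^{O(t\log t\log^2(1/\gamma))}.$
\end{itemize}
\end{lemma}
{\bf Proof.} (a) Let $C_n$ be the Chebyshev polynomial of the first kind, and let $n$ be the least odd number with $(1+2\sqrt{\eta})^n\ge4t+2.$ Thus $n=O(\eta^{-1/2}\log t).$ Since $n$ is odd, $C_n(u)=uB(u^2)$ for a polynomial $B.$ The identity $2C_n(u)^2=1+C_n(2u^2-1)$ becomes
\[
zB(z)^2=\frac{1-C_n(1-2z)}{2}.
\]
This function is at most $1$ on $[0,1]$ and is nonpositive for $z\le0.$ For $u\ge1$ we have $C_n(u)\ge\frac12(u+\sqrt{u^2-1})^n.$ So $z\le-\eta$ implies $C_n(1-2z)\ge2t+1,$ that is, $zB(z)^2\le-t.$ It follows that $\sum_iz_iB(z_i)^2$ is a certificate.

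By the three-term recurrence, the absolute values of the coefficients of $C_n$ sum to at most $3^n.$ So $|B|\le6^n,$ and the weight is at most $t\cdot36^n.$

(b) Let $k=\lceil\log(1/\eta)\rceil,$ let $l$ be the least integer with $9^l\ge4t,$ and put
\[
R(z)=\prod_{j=0}^k(z+2^{-j})^l,
\]
\[
\nu(z)=R(z)^2-R(-z)^2,\qquad a(z)=R(z)^2+\frac{R(-z)^2}{4t}.
\]
For all real $z$ we have $a(z)\ge a_0:=R(0)^2/(4t)>0$ and $\nu(z)/a(z)\le1.$

Let $-1\le z\le-\eta.$ Each ratio $|z+2^{-j}|/(|z|+2^{-j})$ is at most $1.$ For some $j\le k$ we have $2^{-j}\le|z|\le2^{1-j},$ and then the ratio is at most $1/3.$ So $R(z)^2\le R(-z)^2/(4t),$ which gives
\[
\frac{\nu(z)}{a(z)}\le-\frac{1-1/(4t)}{1/(2t)}\le-t .
\]
Consequently,
\begin{equation}\label{ratio}
\sum_{i=1}^t\frac{\nu(z_i)}{a(z_i)}\le-1\quad\mbox{if } z\in[-1,1]^t \mbox{ and } \min_iz_i\le-\eta.
\end{equation}
Multiplying by $\prod_i(a(z_i)/a_0)\ge1,$ we see that the same inequality holds for
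\[
\Phi(z)=a_0^{-t}\sum_{i=1}^t\nu(z_i)\prod_{j\ne i}a(z_j).
\]

It remains to check the form of $\Phi.$ The coefficients of $R^2$ are nonnegative, and $\nu$ is twice its odd part. So $\nu(z)=z\sum_j(\sqrt{c_j}\,z^j)^2$ with $c_j\ge0.$ This sum of squares has weight $\nu(2)/2\le R(2)^2.$ The polynomial $a$ is a sum of two squares, of weight at most $2R(2)^2.$ Thus $\Phi$ is a certificate of weight at most $t(2R(2)^2/a_0)^t.$ Since $R(2)\le3^{l(k+1)}$ and $R(0)=2^{-lk(k+1)/2},$ this is $2^{O(tlk^2)}.$ \BlackBox

\begin{theorem}\label{main}
Suppose that a $t$-polyhedron $\gamma$-separates $\mathcal{X}.$ On any sequence of instances, Algorithm \ref{alg} makes at most $M$ mistakes, with $M$ as in (\ref{M}). Each of its classifiers is a spectrahedron of size at most $M,$ and each instance is processed in time $O(M^3).$
\end{theorem}
{\bf Proof.} Apply Lemma \ref{polarization} to the lighter of the two certificates of Lemma \ref{certificates}, and then apply Lemma \ref{perceptron}. \BlackBox

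{\em Remark.} Cycling through a sample of $m$ instances until no update occurs yields a consistent spectrahedron in time $O(mM^4).$ Its size does not depend on $m.$ This is the counterpart of the improper-separation theorem of \cite{Chu}. The appendix extends the result to targets that are themselves spectrahedra.

\section{PAC convex classification}

The standard conversion of a mistake bound \cite{Ang} now gives a PAC learner. No estimate of a VC dimension is needed.

\begin{corollary}\label{pac}
In any Hilbert space, $\gamma$-separating $t$-polyhedra can be PAC learned by spectrahedra of size at most $M.$ The sample complexity is $O(\varepsilon^{-1}M\log(M/\delta)),$ and the running time is $O(\varepsilon^{-1}M^4\log(M/\delta)).$
\end{corollary}
{\bf Proof.} Run Algorithm \ref{alg} on independent instances. Stop as soon as the classifier obtained after $j$ updates, for some $j\ge0,$ has been correct on $\lceil\varepsilon^{-1}\ln((j+1)(j+2)/\delta)\rceil$ consecutive instances. If its error exceeds $\varepsilon,$ it passes this test with probability at most $\delta/((j+1)(j+2)).$ These probabilities sum to at most $\delta.$ The bounds follow from Theorem \ref{main}. \BlackBox

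\section{Hardness of PAC polyhedral classification}

We now show that Corollary \ref{pac} has no analogue for polyhedral classifiers. From a 3-CNF formula we construct positive and negative instances. If the formula is satisfiable, two halfspaces separate them. If it is not, every affine function that is nonnegative on the positive instances is nearly constant on a random negative one.

We use two published results. A {\em label-cover instance} consists of a bipartite multigraph $(A,B,E)$ without isolated vertices, alphabets $\Sigma_A$ and $\Sigma$ for its two sides, and a set of admissible pairs in $\Sigma_A\times\Sigma$ for each edge. A labeling of the vertices {\em satisfies} an edge if it gives an admissible pair to its ends. We denote by $b(e)$ the end of $e$ in $B.$

\begin{fact}[Moshkovitz and Raz \cite{MR}]\label{pcp}
For $0<\zeta\le1/2,$ a 3-CNF formula with $n$ clauses can be transformed in time $n^{O(1)}2^{\zeta^{-O(1)}}$ into a label-cover instance with
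\[
|E|\le(n/\zeta)^{O(1)},\qquad \log|\Sigma_A|\le\zeta^{-O(1)},\qquad |\Sigma|\le\zeta^{-O(1)}.
\]
If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most $\zeta|E|$ edges.
\end{fact}

\begin{fact}[Hypercontractivity; see {\cite[Theorem 9.21]{OD}}]\label{hyper}
If $f$ is a polynomial of degree at most $3$ in independent uniform signs, then $\|f\|_m\le(m-1)^{3/2}\|f\|_2$ for all real $m\ge2,$ where $\|f\|_m=(\E|f|^m)^{1/m}.$
\end{fact}

The construction has two integer parameters: $r\ge2$ and an even $k\ge2.$

{\bf A system of inequalities.} Put $\tau=1/(32r^2),$ and apply Fact \ref{pcp} with $\zeta=\tau/(16r).$ Let $s=\lceil2\tau^{-2}\ln(2|\Sigma_A|+2)\rceil.$ A {\em random star} is obtained by choosing $a\in A$ with probability proportional to its degree, and then $s$ independent uniform edges $e_1,\ldots,e_s$ at $a.$ Draw $\lceil16r(|B|\ln(2|\Sigma|)+3)\rceil$ independent random stars.

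Let $I=\{*\}\cup(B\times\Sigma).$ We impose the following inequalities on $u\in\R^I$:
\begin{equation}\label{simplex}
u_i\ge0\quad(i\in I),\qquad\quad \sum_{\beta\in\Sigma}u_{b,\beta}\le u_*\quad(b\in B),
\end{equation}
\begin{equation}\label{star}
\sum_{j=1}^su_{b(e_j),\beta_j}\le\tau s\,u_* .
\end{equation}
Inequality (\ref{star}) is included for each drawn star and each $(\beta_1,\ldots,\beta_s)\in\Sigma^s$ with the following property: for every $\alpha\in\Sigma_A,$ the pair $(\alpha,\beta_j)$ is admissible for $e_j$ for at most $\tau s$ indices $j.$ Write the system as $\inprod{c}{u}\ge0,$ $c\in\mathcal{C},$ and call its solutions {\em feasible}.

Put $\kappa=\tau/(2|\Sigma|).$ The vector $u^\circ$ with $u^\circ_*=1$ and all other coordinates equal to $\kappa$ satisfies $\inprod{c}{u^\circ}\ge\kappa$ for all $c\in\mathcal{C}.$

\begin{lemma}\label{base}
The system has the following properties.
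\begin{itemize}
\item[(a)] If the formula is satisfiable, there is a feasible $u^\star\in\{0,1\}^I$ with $u^\star_*=1$ and $\sum_\beta u^\star_{b,\beta}=1$ for all $b\in B.$
\item[(b)] If the formula is unsatisfiable, then with probability at least $19/20$ over the stars, all feasible $u$ satisfy
\begin{equation}\label{spread}
\frac{1}{|E|}\sum_{e\in E}\sum_{\beta\in\Sigma}u_{b(e),\beta}^2\le\frac{u_*^2}{r}.
\end{equation}
\end{itemize}
\end{lemma}
{\bf Proof.} (a) Take a labeling that satisfies all edges, and let $u^\star_{b,\beta}$ indicate that $b$ has label $\beta.$ Each nonzero term on the left of (\ref{star}) corresponds to an admissible pair $(\alpha,\beta_j),$ where $\alpha$ is the label of the center of the star. There are at most $\tau s$ such terms.

(b) Fix a map $\beta:B\to\Sigma$ and a set $B'\subseteq B$ that meets at least $|E|/(2r)$ edges. Say that a star {\em refutes} $(\beta,B')$ if at least $s/(8r)$ of its edges meet $B'$ and the labels $\beta_j=\beta(b(e_j))$ have the property required for (\ref{star}).

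For $a\in A,$ let $\rho_a$ be the fraction of the edges at $a$ that meet $B'.$ Let $\omega_a$ be the largest fraction of the edges at $a$ that one label of $a$ satisfies together with $\beta.$ For the center $a$ of a random star, $\E\rho_a\ge1/(2r)$ and $\E\omega_a\le\zeta.$ Hence
\[
\Pr[\rho_a\ge1/(4r)]\ge1/(4r),\qquad \Pr[\omega_a>\tau/2]\le1/(8r).
\]
So, with probability at least $1/(8r),$ both $\rho_a\ge1/(4r)$ and $\omega_a\le\tau/2.$ Given such a center, apply Hoeffding's inequality with deviation $\tau/2$ to the edges meeting $B',$ and to the edges satisfied by each $\alpha\in\Sigma_A.$ The star fails to refute $(\beta,B')$ with probability at most $(|\Sigma_A|+1)\exp(-s\tau^2/2)\le1/2.$

Thus a random star refutes $(\beta,B')$ with probability at least $1/(16r).$ There are at most $(2|\Sigma|)^{|B|}$ such pairs. With probability at least $1-\exp(-3)>19/20,$ each of them is refuted by a drawn star. Assume this event.

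Let $u$ be feasible and violate (\ref{spread}). By (\ref{simplex}), $u_*>0,$ so we may assume $u_*=1.$ Let $\beta(b)$ maximize $u_{b,\beta},$ and denote the maximum by $p_b\le1.$ Then $\sum_\beta u_{b,\beta}^2\le p_b,$ so the average of $p_{b(e)}$ over the edges exceeds $1/r.$ Hence $B'=\{b:p_b\ge1/(2r)\}$ meets at least $|E|/(2r)$ edges. For a star refuting $(\beta,B'),$ the left side of (\ref{star}) is at least $s/(16r^2)>\tau s.$ This contradicts feasibility. \BlackBox

{\bf Tensor powers.} The number of inequalities is exponential in a power of $r,$ which is too large for the gain $r$ in (\ref{spread}). Tensor powers raise the gain to $r^k$ and multiply the number of inequalities only by $(nr)^{O(k)}.$

Let $\mathcal{U}=(\R^I)^{\otimes3k}.$ Let $\mathcal{D}\subset\mathcal{U}$ consist of all tensor products in which one factor belongs to $\mathcal{C}$ and the others are standard basis vectors $\e_i.$ Call $W\in\mathcal{U}$ feasible if $\inprod{c}{W}\ge0$ for all $c\in\mathcal{D}.$ Equivalently, fixing all indices of $W$ but one always gives a feasible vector. Write $W_*$ for the entry of $W$ with all indices equal to $*.$ The tensor $U^\circ=(u^\circ)^{\otimes3k}$ satisfies $U^\circ_*=1$ and $\inprod{c}{U^\circ}\ge\kappa^{3k}$ for all $c\in\mathcal{D}.$

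{\bf The instances.} Let $G=|E|^k,$ which is a perfect square. Take independent uniform signs $\xi_{f,\beta},$ indexed by $f=(e_1,\ldots,e_k)\in E^k$ and $\beta\in\Sigma^k.$ In $(\R^I)^{\otimes k},$ put
\[
\one=\e_*^{\otimes k},\qquad v_f=\sum_{\beta\in\Sigma^k}\xi_{f,\beta}\;\e_{b(e_1),\beta_1}\otimes\cdots\otimes\e_{b(e_k),\beta_k}.
\]
Define $Y(\xi)\in\mathcal{U}$ by
\begin{align*}
Y(\xi)={}&3\cdot\one\otimes\one\otimes\one+\frac{7-2/G}{G^{1/2}}\sum_{f}v_f\otimes\one\otimes\one\\
&+\frac4G\sum_{f,f'}v_f\otimes v_{f'}\otimes\one+\frac{1}{G^{3/2}}\sum_{f,f',f''}v_f\otimes v_{f'}\otimes v_{f''},
\end{align*}
where the sums run over ordered tuples of pairwise distinct elements of $E^k.$

Our instances lie in $\mathcal{U}\times\mathcal{U}$ and will be scaled into the unit ball later. The negative instances are the points $X(\xi)=(Y(\xi),Y(-\xi)).$ The positive instances form the set
\[
P=\{({\bf 0},{\bf 0})\}\cup\{(12\kappa^{-3k}c,{\bf 0}),\ ({\bf 0},12\kappa^{-3k}c):c\in\mathcal{D}\}.
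\]

\begin{lemma}\label{complete}
Suppose that the formula is satisfiable, and let $U^\star=(u^\star)^{\otimes3k}.$ For some $\theta\in[1/4,3/4],$ the affine functions $\ell_j(x_1,x_2)=\inprod{U^\star}{x_j}+\theta,$ $j=1,2,$ have the following properties. Both are positive on $P,$ at least one is negative at each $X(\xi),$ and both have absolute value at least $1/(4G+8)$ at every instance.
\end{lemma}
{\bf Proof.} The tensor $U^\star$ is feasible, so $\ell_j\ge\theta$ on $P.$

By Lemma \ref{base}(a), each number $\sigma_f=\inprod{(u^\star)^{\otimes k}}{v_f}$ is a sign. Let $S=G^{-1/2}\sum_f\sigma_f.$ With sums over distinct indices as above,
\[
S^2=1+\frac1G\sum_{f,f'}\sigma_f\sigma_{f'},\qquad
S^3=\left(3-\frac2G\right)S+\frac{1}{G^{3/2}}\sum_{f,f',f''}\sigma_f\sigma_{f'}\sigma_{f''}.
\]
Therefore $\inprod{U^\star}{Y(\pm\xi)}=q(\pm S),$ where
\[
q(S)=S^3+4S^2+4S-1=S(S+2)^2-1 .
\]
One of the numbers $\pm S$ is nonpositive, and there $q\le-1.$ So $\ell_1$ or $\ell_2$ is at most $-1/4$ at $X(\xi).$

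Finally, $q(\pm S)$ takes at most $G+1$ values. Each of them excludes an interval of length $1/(2G+4)$ for $\theta,$ and these intervals cannot cover $[1/4,3/4].$ \BlackBox

\begin{lemma}\label{sound}
Suppose that (\ref{spread}) holds for all feasible $u.$ Let $\ell$ be an affine function that is nonnegative on $P,$ and let $\mu=\E\,\ell(X(\xi)).$ Then
\[
\mu\ge0\qquad\mbox{and}\qquad \mathrm{Var}\,\ell(X(\xi))\le10\,r^{-k}\mu^2 .
\]
\end{lemma}
{\bf Proof.} First let $W$ be a feasible tensor. Apply (\ref{spread}) to its first $h$ indices, one index at a time. This gives
\begin{equation}\label{tensor-spread}
\frac{1}{|E|^h}\sum_{e_1,\ldots,e_h}\ \sum_{\beta_1,\ldots,\beta_h}
W_{(b(e_1),\beta_1),\ldots,(b(e_h),\beta_h),*,\ldots,*}^2\le r^{-h}W_*^2 .
\end{equation}
The function $\inprod{W}{Y(\xi)}$ is a multilinear polynomial in $\xi$ with constant term $3W_*.$ The three sums in $Y(\xi)$ give its homogeneous parts of degrees $j=1,2,3,$ which are orthogonal. Each monomial of degree $j$ arises from $j!$ ordered tuples. The Cauchy--Schwarz inequality and (\ref{tensor-spread}) with $h=jk$ now yield
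\begin{equation}\label{variance}
\mathrm{Var}\,\inprod{W}{Y(\xi)}\le(7^2r^{-k}+4^2\cdot2r^{-2k}+6r^{-3k})W_*^2\le87\,r^{-k}W_*^2 .
\end{equation}
The same holds for $Y(-\xi).$

Write $\ell(x_1,x_2)=\inprod{W_1}{x_1}+\inprod{W_2}{x_2}+\theta.$ Nonnegativity on $P$ means that $\theta\ge0$ and $\inprod{c}{W_j}\ge-\theta\kappa^{3k}/12$ for all $c\in\mathcal{D}.$ Hence $W'_j=W_j+\theta U^\circ/12$ is feasible, and $\lambda_j=(W'_j)_*\ge0.$

Put $\lambda=\lambda_1+\lambda_2+\theta/6.$ Then
\[
\mu=3(\lambda_1+\lambda_2-\theta/6)+\theta=3\lambda\ge0 .
\]
Apply (\ref{variance}) to $W'_1,$ $W'_2,$ and $U^\circ.$ By the triangle inequality, the standard deviation of $\ell(X(\xi))$ is at most $(87r^{-k})^{1/2}\lambda.$ It remains to note that $87/9<10.$ \BlackBox

This estimate controls more than halfspaces. A {\em $p$-cylinder} is the preimage of a convex subset of $\R^p$ under a linear map. A halfspace is a $1$-cylinder, and a spectrahedron of size $s$ is an $s^2$-cylinder.

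\begin{lemma}\label{cylinder}
Suppose that (\ref{spread}) holds for all feasible $u,$ and that
\[
m=\left(\frac{r^k}{40p}\right)^{1/3}\ge2.
\]
If a $p$-cylinder $K$ contains $P,$ then $\Pr[X(\xi)\notin K]\le p\,2^{-m}.$
\end{lemma}
{\bf Proof.} Let $\Pi$ be the linear map defining $K.$ The coordinates of $\Pi X(\xi)-\E\,\Pi X(\xi)$ span a space of polynomials of degree at most $3.$ Fix an $L^2$-orthonormal basis $g_1,\ldots,g_{p'}$ of this space, where $p'\le p.$

Suppose that $X(\xi_0)\notin K.$ Then $\Pi X(\xi_0)$ lies outside the polytope $\mathrm{conv}(\Pi P).$ So there is an affine function $\ell,$ depending only on $\Pi x,$ which is nonnegative on $P$ and negative at $X(\xi_0).$ The polynomial $g(\xi)=\ell(X(\xi))-\mu$ belongs to our space. By Lemma \ref{sound},
\[
g(\xi_0)^2>\mu^2\ge r^k\|g\|_2^2/10 .
\]
On the other hand, $g(\xi_0)^2\le\|g\|_2^2\sum_jg_j(\xi_0)^2.$ Hence $\sum_jg_j(\xi_0)^2>r^k/10,$ and $|g_j(\xi_0)|>2m^{3/2}$ for some $j.$

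The basis does not depend on $\xi_0.$ By Fact \ref{hyper} and Markov's inequality, each of the events $|g_j|>2m^{3/2}$ has probability at most $2^{-m}.$ \BlackBox

We say that a learner {\em uses $p$-cylinders} if its output is always a list of $p$-cylinders, whose intersection is the classifier, and membership can be decided within its time bound. It is {\em polyhedral} if the list consists of halfspaces. Only the running time limits the length of the list.

By the sparsification lemma \cite{IPZ}, the randomized exponential time hypothesis (ETH) can be stated as follows: no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}.$

\begin{theorem}\label{hard}
Consider PAC learning of strongly $\gamma$-separating $2$-polyhedra in $\R^d,$ with $d\le1/\gamma$ and $\delta=1/4.$ There is a constant $c>0$ for which the following statements hold.
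\begin{itemize}
\item[(a)] Under the randomized ETH, no polyhedral learner runs in time $2^{\gamma^{-c}}\poly(1/\varepsilon).$ The same is true of learners that use $\lfloor\gamma^{-c}\rfloor$-cylinders.
\item[(b)] Under the randomized ETH, no polyhedral learner runs in time $2^{2^{c\sqrt{\log(1/\gamma)}}},$ even if it has to work only for $\varepsilon=\gamma.$
\item[(c)] Unless $NP\subseteq BPP,$ no polyhedral learner runs in time $\poly(1/\gamma,1/\varepsilon).$
\end{itemize}
\end{theorem}
{\bf Proof.} Given a formula with $n$ clauses, construct the instances above. The numbers $s,$ $|\Sigma|,$ and $1/\kappa$ are $r^{O(1)}.$ The number of stars and $|I|$ are $(nr)^{O(1)}.$ So the dimension, $G,$ $\|U^\star\|,$ and the norms of all instances are $(nr)^{O(k)},$ while $|P|\le(nr)^{O(k)}2^{r^{O(1)}}.$ All coordinates are rational. Divide them by one integer of size $(nr)^{O(k)}$ to bring the instances into the unit ball.

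For a sufficiently large integer constant $C,$ put
\[
\gamma=(nr)^{-Ck},\qquad \varepsilon=\gamma\,2^{-r^C}.
\]
Then $d\le1/\gamma$ and $\varepsilon\le1/(20|P|).$ If the formula is satisfiable, Lemma \ref{complete} gives a strongly $\gamma$-separating $2$-polyhedron.

Consider the distribution which, with equal probabilities, returns a uniform point of $P$ with label $1$ or the point $X(\xi)$ with label $-1.$ It can be constructed and sampled in time $\poly(1/\varepsilon).$ Run the learner on it for $N$ steps, where $N$ is its time bound. Accept the formula if and only if the learner returns a classifier which contains all of $P$ and does not contain a freshly drawn $X(\xi).$ The test takes time $\poly(N,1/\varepsilon).$

Suppose that the formula is satisfiable. With probability at least $3/4,$ the error of the classifier is at most $\varepsilon.$ Such a classifier contains $P,$ because each point of $P$ has mass greater than $\varepsilon.$ It contains $X(\xi)$ with probability at most $2\varepsilon\le1/10.$ So we accept with probability greater than $2/3.$

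Suppose that the formula is unsatisfiable. If the classifier contains $P,$ then so does each of its at most $N$ cylinders. By Lemmas \ref{base}(b) and \ref{cylinder}, we accept with probability at most $1/20+Np\,2^{-m}.$

It remains to choose $r$ and $k$ so that the test is fast and $Np\,2^{-m}\to0.$ Let $n$ be large.

(a) Take $r=\lfloor n^{1/(2C)}\rfloor$ and $k=10C,$ so that $r^k\ge n^5/2$ and $1/\gamma\le n^{20C^2}.$ If $c\le1/(40C^2),$ then $p\le\gamma^{-c}\le\sqrt n.$ Both $1/\varepsilon$ and $N$ are $2^{O(\sqrt n)},$ and $m\ge n.$ The test decides satisfiability in time $2^{O(\sqrt n)}.$

(b) Take $r=2$ and $k=2\lceil2\log n\rceil.$ Here $p=1,$ so $m\ge n.$ Since $\varepsilon\le\gamma,$ we may give $\varepsilon$ to the learner both as the margin and as the error. We have $\log(1/\varepsilon)=O(\log^2n),$ so $N\le2^{\sqrt n}$ if $c$ is small enough. Again the test takes time $2^{O(\sqrt n)}.$

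(c) Take $r=\lfloor(\log n)^{1/C}\rfloor$ and $k=10C.$ Then $1/\varepsilon$ and $N$ are polynomial in $n,$ and $m\ge\log^3n.$ The test takes polynomial time. \BlackBox

{\em Remark.} The theorem also applies to the separation problem of \cite{Chu}. Suppose that an algorithm finds a consistent polyhedron with at most $N$ facets, in time polynomial in $N$ and in the sample size, where $N$ depends only on $\gamma.$ Such polyhedra have VC dimension $O(dN\log N),$ so by \cite{BEHW} we get a polyhedral learner with running time $\poly(N,d,1/\varepsilon).$ Under the randomized ETH, $N$ therefore cannot be $2^{\gamma^{-o(1)}},$ even for $t=2.$ Part (a) further shows that the matrix inequality of Corollary \ref{pac} cannot be replaced by many small ones: blocks of size $\gamma^{-\Omega(1)}$ are necessary.

\section{Summary}

A polyhedron with a margin can be learned by one linear matrix inequality, in any Hilbert space, within the time bounds previously known for polynomial classifiers. Under the randomized ETH, systems of linear inequalities cannot achieve this even for two halfspaces.

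Our lower bound uses an error $\varepsilon$ that tends to zero, and it does not cover projections of polyhedra. It remains open whether it extends to constant error, or to linear programs with auxiliary variables.

\begin{thebibliography}{99}
\small
\bibitem{ABFKP} M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. {\em J. Comput. Syst. Sci.}, 74, 2008.
\bibitem{Ang} D. Angluin. Queries and concept learning. {\em Machine Learning}, 2, 1988.
\bibitem{AV} R. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. {\em Machine Learning}, 63, 2006.
\bibitem{BV} A. Barvinok and E. Veomett. The computational complexity of convex bodies. In {\em Surveys on Discrete and Computational Geometry}, AMS, 2008.
\bibitem{BRS} R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. {\em J. Comput. Syst. Sci.}, 50, 1995.
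\bibitem{BeR} M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. {\em Math. Programming}, 69, 1995.
\bibitem{BR} A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. {\em Neural Networks}, 5, 1992.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. {\em J. ACM}, 36, 1989.
\bibitem{Chu} S. Chubanov. On the complexity of PAC learning in Hilbert spaces. {\em AAAI}, 2023. arXiv:2303.02047.
\bibitem{DMRT} I. Diakonikolas, M. Ma, L. Ren, and C. Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. arXiv:2511.09832, 2025.
\bibitem{FL} U. Feige and L. Lov\'asz. Two-prover one-round proof systems: Their power and their problems. {\em STOC}, 1992.
\bibitem{GK} S. Goel and A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. {\em COLT}, 2019. arXiv:1709.06010.
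\bibitem{GKKN} L.-A. Gottlieb, E. Kaufman, A. Kontorovich, and G. Nivasch. Learning convex polyhedra with margin. {\em IEEE Trans. Inf. Theory}, 68, 2022. arXiv:1805.09719.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? {\em J. Comput. Syst. Sci.}, 63, 2001.
\bibitem{KhS} S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. {\em J. Comput. Syst. Sci.}, 77, 2011.
\bibitem{KS} A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. {\em J. Comput. Syst. Sci.}, 74, 2008.
\bibitem{Las} J. B. Lasserre. A new look at nonnegativity on closed sets and polynomial optimization. {\em SIAM J. Optim.}, 21, 2011.
\bibitem{Meg} N. Megiddo. On the complexity of polyhedral separability. {\em Discrete Comput. Geom.}, 3, 1988.
\bibitem{MR} D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. {\em J. ACM}, 57, 2010.
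\bibitem{New} D. J. Newman. Rational approximation to $|x|.$ {\em Michigan Math. J.}, 11, 1964.
\bibitem{Nov} A. Novikoff. On convergence proofs on perceptrons. {\em Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{OD} R. O'Donnell. {\em Analysis of Boolean Functions.} Cambridge University Press, 2014.
\bibitem{OC} E. O'Reilly and V. Chandrasekaran. Spectrahedral regression. {\em SIAM J. Optim.}, 33, 2023.
\bibitem{PV} S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.
\bibitem{SSS} S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the zero-one loss. {\em COLT}, 2010. arXiv:1005.3681.
\bibitem{SA} H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. {\em SIAM J. Discrete Math.}, 3, 1990.
\end{thebibliography}

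\section{Appendix}

\subsection{Bit complexity}

Let the instances be rational vectors. Then the kernel values (\ref{kernel}) are rational, and the only concern is that the encodings of the vectors $v$ chosen at positive updates might grow from one update to the next. The constant $3/4$ in Algorithm \ref{alg} leaves room for rounding them.

Suppose that $m$ updates have been made, $s$ of them negative. Apply the Gram--Schmidt process without normalization to $\varphi_1,\ldots,\varphi_s,$ and scale the nonzero vectors by powers of two. This gives an orthogonal basis of $V$ with norms in $[1,2].$ Its encoding length is polynomial in $s$ and in the length of the instances.

Compute $v$ with $\inprod{v}{T[x]v}<-\|v\|^2$ in exact arithmetic, and scale it so that $1\le\|v\|\le2.$ Round its coordinates in this basis to multiples of $1/(100sm).$ Then $v$ moves by at most $1/(50m),$ and $v/\|v\|$ moves by at most $1/(25m).$ The operator norm of $T[x]$ is at most $m,$ so $\inprod{v}{T[x]v}/\|v\|^2$ changes by at most $2/25<1/4.$

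The rounded vector can therefore be used for the update. Its encoding length is polynomially bounded, independently of the vectors chosen at earlier positive updates. Hence the total overhead is polynomial.

\subsection{Spectrahedral targets}

\begin{theorem}
Let $L$ be a linear map from $\hat{\mathcal{H}}$ to the symmetric $t\times t$ matrices such that the operator norm of $L(u)$ is at most $\|u\|.$ Suppose that $L(\hat x)\succeq0$ on $\mathcal{X}^+,$ and that $L(\hat x)$ has an eigenvalue at most $-\gamma/2$ on $\mathcal{X}^-.$ Then the conclusions of Theorem \ref{main} and Corollary \ref{pac} hold with $M=(t/\gamma)^{O(t\log t\log(1/\gamma))}.$
\end{theorem}
{\bf Proof.} We use the notation of the proof of Lemma \ref{certificates}(b) and write $L$ for $L(\hat x).$ The entries of $L$ are $z_{ih}=\inprod{w_{ih}}{\hat x}$ with $\|w_{ih}\|\le1.$ Let $\lambda_1,\ldots,\lambda_t\in[-1,1]$ be its eigenvalues, and let $D$ be the adjugate of the matrix $a(L).$ By (\ref{ratio}), at every negative instance
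\[
\Phi:=a_0^{-2t}\,\mathrm{tr}\big(\nu(L)a(L)D^2\big)=\left(\frac{\det a(L)}{a_0^t}\right)^2\sum_{i=1}^t\frac{\nu(\lambda_i)}{a(\lambda_i)}\le-1 .
\]
We have $\nu(z)a(z)=z\sum_jB_j(z)^2,$ where the sum has weight at most $2R(2)^4.$ The polynomials $a$ and $B_j$ have degree at most $\Delta=2l(k+1).$ All the matrices involved are symmetric and commute. Hence $\Phi=\sum_j\mathrm{tr}(Q_j^\top LQ_j),$ where $Q_j=a_0^{-t}B_j(L)D.$

Regard the entries of these matrices as polynomials in the variables $z_{ih}.$ In the norm $|\cdot|,$ an entry of $B_j(L)$ is at most $t^\Delta|B_j|,$ and an entry of $D$ is at most $t!\,(2t^\Delta R(2)^2)^t.$ As in Lemma \ref{polarization}, we can write $(Q_j)_{ig}=\inprod{b_{jig}}{\varphi(x)}$ with
\[
\|b_{jig}\|\le|B_j|\cdot2^{O(tlk(k+\log t))}.
\]
Put $T^*=\sum_{j,g,i,h}w_{ih}\otimes b_{jig}\otimes b_{jhg}.$ Its norm is $2^{O(tlk(k+\log t))}.$

The number $\inprod{T^*}{\hat x\otimes v\otimes v}$ is the sum, over $j$ and $g,$ of the values of the quadratic form $L$ at the vectors $(\inprod{b_{jig}}{v})_{i\in[t]}.$ So it is nonnegative at positive instances. For $v=\varphi(x)$ it equals $\Phi.$ Thus $T^*$ is a witness, and Lemma \ref{perceptron} applies. \BlackBox

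\end{document}
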